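# The value of localisation in Bayesian optimisation under uncertain inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) is often run on physical systems that miss their targets and can only measure, with error, where they ended up. Existing regret bounds either ignore this measurement or take it to be exact. We determine what a noisy measurement is worth. For Matérn objectives, we find the minimax regret up to logarithmic factors, both when the execution noise distribution is known and when it must be learnt. The sensor replaces the dimension $d$ in the regret exponent by an explicit effective dimension $D\in[0,d]$. A sharp sensor gives exponent $1/2$ in every dimension, a blurry one leaves the exponent unchanged, and whenever the sensor improves the exponent, a greedy algorithm attains it. For Gaussian execution and localisation noise with covariances $\Sigma$ and $\Lambda$, the minimax regret after $n$ queries is asymptotically $(n|\Sigma+\Lambda|^{1/2}/|\Sigma|)^{1/2}$, up to constants depending only on $d$, for Matérn and squared-exponential kernels alike.

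## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an unknown function using a limited number of noisy evaluations. Its theory usually assumes that each evaluation happens at the requested point. Oliveira et al. (2019) formulated BO with two further sources of error. *Execution noise* moves the query away from its target, and *localisation noise* corrupts the estimate of where the query took place.

For example, a robot sent to sample a field stops near its target, takes a measurement and reads its position from a sensor. If the position is exact, each miss reveals something about other targets, so execution noise provides free exploration. If the position is blurred, part of that information is lost. A designer then needs to know how good the sensor must be, and whether the robot's motion errors must be calibrated beforehand.

The uGP-UCB algorithm of Oliveira et al. uses location estimates, but its regret bound concerns a version that discards them and knows the execution noise. Learning that noise from imperfect estimates was left as future work.

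This paper answers both questions for additive noise, with matching upper and lower bounds. Theorem 2 gives the regret exponent as a function of the smoothness of the objective and of the two noises, including the price of unknown execution noise. Theorem 3 gives the dependence on the noise covariances in the Gaussian case, with no logarithmic gap.

## 2 Related work

With exact inputs, the Matérn-$\nu$ regret exponent is $(\nu+d)/(2\nu+d)$, the lower bound being due to Scarlett et al. (2017). For general kernels, information gain determines the minimax regret up to logarithms (Ma and Scarlett, 2026). Under input noise, Oliveira et al. (2019) and Yang et al. (2023) give information-gain bounds that make no use of a location reading. Kirschner and Krause (2019) also consider revealing the random input after the query, and Chowdhury et al. (2020) learn an unknown input distribution. In both cases, revealed inputs are exact.

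Exact localisation is a form of mediator feedback, where importance weighting gives square-root regret for known, overlapping distributions (Papini et al., 2019; Krishnamurthy et al., 2020; Eldowa et al., 2024). These results essentially cover our upper bounds when the sensor is exact and the execution noise is known, up to logarithms. To our knowledge, minimax regret with a noisy sensor has not been determined.

Our estimators use deconvolution (Fan, 1991; Fan and Truong, 1993). Rates governed by the relative smoothness of two errors appear in non-sequential estimation (Delaigle, 2007; Carroll et al., 2009). Related thresholds occur for linear, quadratic and bilinear functionals (Butucea and Comte, 2009; Butucea, 2007; Robins et al., 2009). We borrow correlated random perturbations from Robins et al., and operator inversion with independent batches from Agarwal et al. (2017). Lemma 7 follows the transport approach to strong data processing (Raginsky, 2016), and its use to hide a correlation is in the spirit of Hadar et al. (2019).

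## 3 Problem formulation

At round $t$, an algorithm selects a target $x_t\in S=[0,1]^d$. The query is executed at $\tilde x_t=x_t+\epsilon_t$, and the algorithm observes
$$y_t=f(\tilde x_t)+\zeta_t,\qquad z_t=\tilde x_t+\eta_t .$$
All noises are independent. The execution noise $\epsilon_t$ has density $p$, the localisation noise $\eta_t$ has a known law $Q$, and $\zeta_t\sim N(0,1)$. The upper bounds only need $\zeta_t$ to be centred and 1-sub-Gaussian.

We assume $\|f\|_k\le1$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)=1$, so that $|f|\le 1$. Writing $p_x=p(\cdot-x)$, the objective and the uncertain-inputs cumulative regret are
$$g(x)=\int f\,p_x,\qquad R_n=\sum_{t=1}^n\Big(\max_S g-g(x_t)\Big).$$
The minimax regret $R_n^*$ is the infimum over algorithms of the supremum of $\mathbb E R_n$ over admissible pairs $(f,p)$. In the *known* case the algorithm is given $p$. In the *unknown* case it is given only the class containing $p$.

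Let $\mathcal F$ be the Fourier transform and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The norm of the Sobolev space $H^t(\mathbb R^d)$ is given by $\|h\|_t^2=(2\pi)^{-d}\int\langle\omega\rangle^{2t}|\mathcal Fh|^2$. Unmarked norms and inner products are those of $L^2$.

**Regularity assumptions:**

- **A1.** The kernel is Matérn-$\nu$, so $\|\cdot\|_k$ is equivalent to the $H^s$ norm with $s=\nu+d/2$. The function $f$ vanishes outside a workspace $\Omega=[-r_0,r_0]^d$, where $r_0\ge2$.

**Distribution assumptions:**

- **A2.** For given $\beta\ge0$ and $L\ge2$, we have $\|p\|_\beta\le L$, $p\le L$, and $p\ge1/L$ on $[-r_0-2,r_0+2]^d$.
- **A3.** For a given $\alpha\ge0$, the characteristic function $q$ of $Q$ satisfies $|q(\omega)|\ge c\langle\omega\rangle^{-\alpha}$, and $|\partial^\gamma q(\omega)|\le C\langle\omega\rangle^{-\alpha}$ for $0\le|\gamma|\le d$.

Gaussian densities satisfy A2 for every $\beta$, with suitable $L$. The order $\alpha$ measures how much the sensor blurs fine detail. An exact sensor has $\alpha=0$, and generalised Laplace noise, $q(\omega)=(1+c|\omega|^2)^{-\alpha/2}$, realises every $\alpha>0$. Constants in $\lesssim$ may depend on the parameters in A1–A3. Theorem 3 does not use these three assumptions.

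Finally, define $a=s+\beta$ and the *effective dimension*
$$D=\min\{d,\;2(\alpha-\alpha_*)_+\},\qquad
\alpha_*=\begin{cases}\beta,&p\text{ known},\\[2pt] \min\{\beta,\ \tfrac{\beta+\nu}{2},\ \nu+\tfrac d2\},&p\text{ unknown}.\end{cases}$$

## 4 The algorithms

This section first shows how repeated queries at one target estimate $g$ everywhere, which leads to a greedy algorithm for $D<d$. It then gives an upper confidence bound (UCB) algorithm for Gaussian noise.

### 4.1 Estimation from noisy locations

Fix a target $x^\circ$ and define $W$ by $\mathcal F(Wh)=\mathcal Fh/q$. For band-limited or smooth compactly supported $h$, we have $\mathbb E\,Wh(u+\eta)=h(u)$. Since $z$ has density at most $L$,
$$\mathbb E\,Wh(z)=\langle h,p_{x^\circ}\rangle,\qquad \mathbb E[y\,Wh(z)]=\langle h,fp_{x^\circ}\rangle,\qquad \mathbb E[(1+y^2)Wh(z)^2]\lesssim\|h\|_\alpha^2.\tag{1}$$

Let $\mathcal V_N$ be the real $L^2$ functions with spectrum in $\{|\omega|\le N\}$, and let $\Pi$ be the projection onto $\mathcal V_N$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $\Omega$ and supported in $[-r_0-1,r_0+1]^d$. Put
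$$w=\chi p_{x^\circ}+1-\chi\in[1/L,L],\qquad G=\Pi w\Pi\ \text{ on }\mathcal V_N .$$
For a large constant $C_1$, set $J=\lceil C_1\log N\rceil$ and take $J+1$ batches of $m=\lceil C_1N^{2a+D}\rceil$ observations. Write $\operatorname{avg}_j$ for the average over batch $j$.

If $p$ is known, set
$$\hat g(x)=\operatorname{avg}_1\big[y\,W\big(G^{-1}\Pi(\chi p_x)\big)(z)\big].$$
If $p$ is unknown, start from $f_0=0$ and define $f_1,\dots,f_J\in\mathcal V_N$ by requiring, for all $h\in\mathcal V_N$,
$$L\langle f_j-f_{j-1},h\rangle=\operatorname{avg}_j\big[y\,Wh(z)-W(\chi f_{j-1}h)(z)\big]-\langle(1-\chi)f_{j-1},h\rangle.\tag{2}$$
The right side is a bounded linear functional of $h$, so $f_j$ is well defined. Then set
$$\hat g(x)=\operatorname{avg}_{J+1}\big[W(\chi f_J)(z-x^\circ+x)\big].$$

**Algorithm 1 (greedy deconvolution).** Start at any $x^\circ\in S$. For epochs $i=0,1,\dots$, until $n$ queries are spent:

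1. Query $x^\circ$ for $2^i$ rounds and split the data into $\lceil C_1\log n\rceil$ equal groups, discarding any remainder.
2. Compute $\hat g$ on each group, using the largest integer $N\ge2$ its size allows. If there is none, keep $x^\circ$ and skip step 3.
3. Move $x^\circ$ to a maximiser of the median of these estimates over a grid of mesh $n^{-2}$ in $S$.

### 4.2 Upper confidence bound for Gaussian noise

Suppose $\epsilon_t\sim N(0,\Sigma)$ and $\eta_t\sim N(0,\Lambda)$, with known $\Sigma\succ0$ and $\Lambda\succeq0$. Put
$$M=\big(\Sigma(\Sigma+\Lambda)^{-1}\Sigma\big)^{1/2},\qquad \xi_t=M\Sigma^{-1}(z_t-x_t)\sim N(0,\mathrm{Id}),$$
$$Y_t(x)=y_t\exp\big(v^\top\xi_t-|v|^2/2\big),\qquad v=M^{-1}(x-x_t).$$
The exponential is an importance weight corrected for measurement error, in the manner of Nakamura (1990).

The *cells* are the non-empty sets $S\cap M(j+[0,1]^d)$, $j\in\mathbb Z^d$. Let $K'$ be their number and $m_0=n/K'$. Define $b(m)=m_0^{1/4}m^{-3/4}+m_0^{-1/2}$, a polynomial version of the bonus of Audibert and Bubeck (2009).

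**Algorithm 2 (cell UCB).** Select each cell once, querying any point in it. Afterwards, select the cell $\mathcal C$ and target $x\in\mathcal C$ maximising $\bar Y_{\mathcal C}(x)+b(m_{\mathcal C})$. Here $\bar Y_{\mathcal C}$ averages $Y_t$ over the $m_{\mathcal C}$ earlier selections of $\mathcal C$.

## 5 Theoretical results

This section states the results with proof sketches. Complete proofs are in the appendix.

### 5.1 The regret exponent

**Proposition 1.** *Assume A1–A3 and $D<d$. If $C_1$ is large enough, then in both the known and unknown cases,*
$$\mathbb E(\hat g(x)-g(x))^2\lesssim N^{-2a}\qquad\text{for all }x,x^\circ\in S,\ N\ge2 .$$

*Proof sketch.* The bias is a product of two approximation errors, of orders $N^{-s}$ and $N^{-\beta}$. The variance is of order $N^{2(\alpha-\beta)_+}/m$ for known $p$. Learning $p$ adds $N^{2(\alpha-s)_+}/m$ and $N^{4\alpha+d}/m^2$. These three terms give the three entries of $\alpha_*$. ∎

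**Theorem 2 (minimax regret).** *Assume A1–A3, with $L\ge L_0(d,\beta,r_0)$. In both the known and unknown cases, for all large $n$,*
$$\frac{n^{\frac{a+D}{2a+D}}}{\log n}\ \lesssim\ R_n^*\ \lesssim\ n^{\frac{a+D}{2a+D}}\log n .$$
*Algorithm 1 attains the upper bound when $D<d$. Without the readings $z_t$, the bounds hold with $D=d$. After division by $n$, the same bounds hold for the minimax expected suboptimality of a point recommended after $n$ queries.*

*Proof sketch.* The upper bound follows from Proposition 1 if $D<d$, and from local polynomial elimination otherwise. For the lower bound, we write the same random pattern into $f$ and $p$ with a hidden offset, at which $g$ peaks. Away from the peak, any adaptive run can be approximately simulated from two non-adaptive samples, one about $f$ and one about $p$. These samples have vanishing mutual information, so they do not reveal the offset. ∎

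The theorem gives three regimes:

- For $\alpha\le\alpha_*$, the regret is $\sqrt n$ up to logarithms, in every dimension.
- For $\alpha_*<\alpha<\alpha_*+d/2$, the exponent increases strictly with $\alpha$.
- For $\alpha\ge\alpha_*+d/2$, the readings do not improve the exponent.

In the first two regimes, every method that ignores the readings is polynomially suboptimal. This includes the analysed version of uGP-UCB. Not knowing $p$ costs at most logarithms if $\beta\le\nu$. If $\beta>\nu$, it costs a polynomial factor over an interval of sensor orders.

### 5.2 Gaussian noise

Gaussian sensors fall outside A3, as they blur more than any finite order. They are nevertheless useful when the execution noise is also Gaussian.

**Theorem 3 (Gaussian noise).** *In the setting of Section 4.2, let $\Sigma\preceq\mathrm{Id}$ and*
$$K=\frac{|\Sigma+\Lambda|^{1/2}}{|\Sigma|},$$
*where $|\cdot|$ is the determinant. There are $c_d,C_d>0$, depending only on $d$, such that:*

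1. *Algorithm 2 has $\mathbb ER_n\le C_d\sqrt{nK}$ for every $n$ and every measurable $f$ with $|f|\le1$.*
2. *If $k$ is translation invariant with a continuous positive spectral density, then $\liminf_n R_n^*/\sqrt n\ge c_d\sqrt K$ over the class $\|f\|_k\le1$.*

*Proof sketch.* Each query gives an unbiased estimate of $g$ on its whole cell, and there are of order $K$ cells. Conversely, of order $K$ bumps can be placed so that each query is informative about a bounded number of them. ∎

Thus any Gaussian sensor, however poor, gives $O(\sqrt n)$ regret with no dependence on information gain. Letting $\Lambda\to\infty$ in part 2 shows that $O(\sqrt n)$ regret is impossible without a sensor.

## 6 Examples

For $d=2$, $\nu=1/2$ and $\beta=2$, Theorem 2 gives the following regret exponents.

| Sensor | $p$ known | $p$ unknown |
|---|---|---|
| $\alpha\le5/4$ | $1/2$ | $1/2$ |
| $\alpha=2$ (Laplace) | $1/2$ | $10/17$ |
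| $\alpha=5/2$ | $9/16$ | $11/18$ |
| $\alpha\ge3$, or no sensor | $11/18$ | $11/18$ |

For isotropic Gaussian noises with standard deviations $\sigma_E$ and $\sigma_L$, Theorem 3 gives asymptotic regret of order
$$\sqrt n\;\sigma_E^{-d/2}\,(1+\sigma_L^2/\sigma_E^2)^{d/4}.$$
Once the sensor is as accurate as the actuator, improving it further gains only a factor depending on $d$.

## 7 Conclusion

We determined how noisy localisation changes the minimax regret of BO under uncertain inputs, and what it costs to learn the execution noise. Theorem 2 relies on a bounded workspace, overlapping query distributions and known smoothness parameters. Theorem 3 needs none of these assumptions, but requires Gaussian noises with known covariances. Target-dependent noise, the logarithmic gap in Theorem 2 and an efficient implementation of Algorithm 1 remain open.

## A Appendix

This appendix begins with standard facts and then proves each result.

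**Lemma 4 (Sobolev estimates).**

1. *For $t\ge0$, $\|uv\|_t\lesssim\|u\|_\infty\|v\|_t+\|v\|_\infty\|u\|_t$ (Kato and Ponce, 1988).*
2. *For $s>d/2$ and $0\le t\le s$, $\|u\|_\infty\lesssim\|u\|_s$ and $\|uv\|_t\lesssim\|u\|_s\|v\|_t$. Multiplication by a fixed $C_c^\infty$ function is bounded on $H^t$ for every real $t$.*
3. *For $t\ge0$, $\|u-\Pi u\|\le N^{-t}\|u\|_t$. For $u\in\mathcal V_{2N}$, $\|u\|_t\lesssim N^{(t-t')_+}\|u\|_{t'}$ and $\|\partial^\gamma u\|_\infty\lesssim N^{|\gamma|+d/2}\|u\|$.*

Recommending a uniformly chosen past target has expected suboptimality $\mathbb ER_n/n$. It therefore suffices to prove upper bounds for $R_n$ and lower bounds for a recommendation $\hat x$.

### A.1 Proof of Proposition 1

Here $D=2(\alpha-\alpha_*)_+$. Put $\ell=\chi p_x$, so that $g(x)=\langle f,\ell\rangle$. Let $\theta=1-w/L$ and $\rho=1-L^{-2}$. Then $0\le\theta\le\rho$, and $A=\Pi\theta\Pi=\mathrm{Id}-G/L$ has norm at most $\rho$ on $\mathcal V_N$.

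**Lemma 5.** *The functions $u_j=\theta^j\ell$ and $v_j=A^j\Pi\ell$ satisfy $\|u_j\|_\beta+\|v_j\|_\beta\lesssim(j+1)^C\rho^j$.*

*Proof.* If $u$ is a constant plus a compactly supported function, let $[u]$ be the $H^\beta$ norm of the latter. Lemma 4 gives $[uv]\lesssim\|u\|_\infty[v]+\|v\|_\infty[u]$. Hence $t_j=[\theta^j]/\rho^j$ satisfies $t_1\lesssim1$ and $t_{i+j}\le C(t_i+t_j)$. Repeated halving gives $t_j\lesssim j^{C'}$. As $\|\ell\|_\beta+\|\ell\|_\infty\lesssim1$, the bound on $u_j$ follows.

Next, $v_j-\Pi u_j=\Pi\theta(v_{j-1}-u_{j-1})$. Thus $d_j=\|v_j-\Pi u_j\|$ satisfies $d_0=0$ and
$$d_j\le\rho\big(d_{j-1}+N^{-\beta}\|u_{j-1}\|_\beta\big).$$
It follows that $d_j\lesssim(j+1)^C\rho^jN^{-\beta}$. Finally, $\|v_j\|_\beta\lesssim\|u_j\|_\beta+N^\beta d_j$. ∎

In particular, $\ell/w=L^{-1}\sum_j u_j$ and $G^{-1}\Pi\ell=L^{-1}\sum_jv_j$ are bounded in $H^\beta$.

**Bias.** Let $f_*=G^{-1}\Pi(wf)$, the projection of $f$ onto $\mathcal V_N$ in $L^2(w)$. Then $\|f-f_*\|\le L\|f-\Pi f\|\lesssim N^{-s}$, and hence $\|f_*\|_s\lesssim1$ by Lemma 4. Since $\Pi(w(f-f_*))=0$,
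$$|g(x)-\langle f_*,\ell\rangle|=\big|\big\langle w(f-f_*),(\mathrm{Id}-\Pi)(\ell/w)\big\rangle\big|\lesssim N^{-a}.\tag{3}$$

**Known $p$.** We have $wf=p_{x^\circ}f$. By (1), $\hat g(x)$ has mean $\langle f_*,\ell\rangle$ and variance
$$\lesssim\|G^{-1}\Pi\ell\|_\alpha^2/m\lesssim N^{2(\alpha-\beta)_+}/m\lesssim N^{-2a}.$$

**Unknown $p$.** Let $e_j=f_j-f_*$. By (1) and (2), $e_j=Ae_{j-1}+Z_j$, where $Z_j$ is centred given the earlier batches. Put
$$\mathcal E_j=\sup_{h\in\mathcal V_N,\ \|h\|\le1}\mathbb E\langle e_j,h\rangle^2 .$$
Lemma 4 bounds the norms of the evaluation functionals on $\mathcal V_N$, so
$$\mathbb E|\partial^\gamma e_j(u)|^2\lesssim N^{2|\gamma|+d}\mathcal E_j\qquad\text{for all }u.\tag{4}$$
For deterministic $h\in\mathcal V_N$, (1) bounds $m\,\mathbb E\langle Z_j,h\rangle^2$ by a constant times $\|h\|_\alpha^2+\mathbb E\|f_{j-1}h\|_\alpha^2$. As $e_{j-1}h\in\mathcal V_{2N}$, (4) gives
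$$m\,\mathbb E\langle Z_j,h\rangle^2\lesssim\|h\|_\alpha^2+\|f_*h\|_\alpha^2+N^{2\alpha+d}\mathcal E_{j-1}\|h\|^2.\tag{5}$$
Since $\|f_*\|_\infty\lesssim1$, this yields
$$\mathcal E_j\le\rho^2\mathcal E_{j-1}+Cm^{-1}N^{2\alpha}(1+N^d\mathcal E_{j-1}).$$
The inequality $\alpha_*\le(\beta+\nu)/2$ gives $D\ge2\alpha+d/2-a$. As $a>d/2$, we get $2a+D>2\alpha+d$. For large $C_1$, the total coefficient of $\mathcal E_{j-1}$ is therefore at most $\rho$, and
$$\mathcal E_j\lesssim\rho^j+N^{2\alpha}/m .$$

Let $t=\min\{s,\beta\}$. Lemma 4 gives $\|v_j\|_\alpha+\|f_*v_j\|_\alpha\lesssim N^{(\alpha-t)_+}\|v_j\|_\beta$, and also $\|v_j\|\lesssim\rho^j$. Orthogonality of martingale differences, (5) and Lemma 5 now give
$$\mathbb E\langle e_J,\ell\rangle^2=\langle e_0,v_J\rangle^2+\sum_{j=1}^J\mathbb E\langle Z_j,v_{J-j}\rangle^2\lesssim\rho^J+\frac{N^{2(\alpha-t)_+}}m+\frac{N^{4\alpha+d}}{m^2}.\tag{6}$$

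In the last batch, $z-x^\circ+x$ is distributed as a reading for target $x$. Given $f_J$, the estimate thus has mean $\langle f_J,\ell\rangle$ and variance $\lesssim\|\chi f_J\|_\alpha^2/m$. We have $\|\chi f_*\|_\alpha\lesssim N^{(\alpha-s)_+}$. By (4), $\mathbb E\|\chi e_J\|_r^2\lesssim N^{2r+d}\mathcal E_J$ for integers $r\ge0$, and hence for $r=\alpha$ by interpolation. So the expected conditional variance also obeys the bound in (6).

Each term of that bound is $\lesssim N^{-2a}$ by the choice of $J$ and $m$. Combining this with (3) completes the proof. ∎

### A.2 Proof of Theorem 2: upper bound

By Cauchy–Schwarz, $\int\langle\omega\rangle^a|\mathcal Fg|\lesssim\|f\|_s\|p\|_\beta\lesssim1$. Taylor expansion of $e^{i\omega^\top x}$ shows that, on any cube of side $h$, $g$ is within $Ch^a$ of a polynomial of degree $\lceil a\rceil-1$. Also, $g$ is $1/2$-Hölder because $a>1/2$. Restricting to the grid therefore costs $O(1)$ regret in total. Put $\kappa=a/(2a+D)\le1/2$.

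**Case $D<d$.** In epoch $i$, either $2^i\lesssim\log^2n$ or the algorithm uses $N^{2a+D}\gtrsim2^i/\log^2n$. By Proposition 1 and Chebyshev's inequality, each group's estimate at a given point has error $\lesssim N^{-a}$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians in all epochs have this accuracy with probability at least $1-1/n$.

On this event, the target of epoch $i+1$ is within $C(2^{-i}\log^2n)^\kappa$ of the best grid value. Summing over epochs gives $\mathbb ER_n\lesssim n^{1-\kappa}\log n$.

**Case $D=d$.** This is the smooth-bandit rate of Liu et al. (2021). We include a short proof, which uses neither $p$ nor $z_t$.

Split $S$ into $N^d$ cubes, with $N=\lceil n^{1/(2a+d)}\rceil$, and start with all grid points active. In phase $l=0,1,\dots$, consider in each cube the vectors of monomials of degree below $a$ at the active points. Choose among them a basis of their span with maximal volume. It has bounded size, and by Cramer's rule it represents every active vector with coefficients in $[-1,1]$.

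Query each basis point $\lceil C4^l\log n\rceil$ times and combine the sample means with these coefficients. With probability at least $1-1/n$, all estimates in every phase $l$ have error at most $\varepsilon_l=2^{-l}+CN^{-a}$. Discard points whose estimates are more than $2\varepsilon_l$ below the largest. The best grid point survives, and all survivors are within $4\varepsilon_l$ of it. Hence
$$\mathbb ER_n\lesssim nN^{-a}+\sum_l2^{-l}\min\{n,N^d4^l\log n\}\lesssim n^{1-\kappa}\sqrt{\log n}.\qquad∎$$

### A.3 Proof of Theorem 2: lower bound

The proof uses two lemmas.

**Lemma 6.** *If $h\in L^2$ vanishes outside $[0,2]^d$ and $\pi(u)\gtrsim\langle u\rangle^{-2d}$, then $\int(Q*h)^2/(Q*\pi)\lesssim\|h\|_{-\alpha}^2$.*

*Proof.* Some fixed ball has $Q$-mass at least $1/2$, so $Q*\pi(z)\gtrsim\langle z\rangle^{-2d}$. Plancherel's identity, the Leibniz rule, A3 and Lemma 4 give
$$\int\langle z\rangle^{2d}(Q*h)^2\lesssim\sum_{|\gamma|\le d}\|\partial^\gamma(\bar q\,\mathcal Fh)\|^2\lesssim\sum_{|\gamma|\le d}\|u^\gamma h\|_{-\alpha}^2\lesssim\|h\|^2_{-\alpha}.\qquad∎$$

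Together with $\mathrm{KL}\le\chi^2$, this bounds divergences between observation laws.

**Lemma 7.** *Let $\tau$ have density proportional to $e^{-|\tau|^2/2}$ on a cube. Let $P_\tau$ have a density that is affine in $\tau$, with $\mathrm{KL}(P_\tau\|P_{\tau'})\le\lambda|\tau-\tau'|^2$ on the cube. Let $U$ be any random variable and, given $(U,\tau)$, let $V_1,\dots,V_n$ be independent draws from $P_\tau$. Then*
$$I(U;V)\le2n\lambda\,I(U;\tau).$$

*Proof.* Let $\mu$ and $\mu'$ be the laws of $\tau$ given $V_{<t}$ and given $(U,V_{<t})$, with means $\bar\tau$ and $\bar\tau'$. Non-negative affine functions are log-concave. So $\mu$ and all its exponential tilts have densities of the form $e^{-|\tau|^2/2}$ times a log-concave function. Such laws have covariance at most $\mathrm{Id}$ (Brascamp and Lieb, 1976).

Therefore $\log\mathbb E_\mu e^{v^\top(\tau-\bar\tau)}\le|v|^2/2$. The Donsker–Varadhan inequality with $v=\bar\tau'-\bar\tau$ gives $|\bar\tau'-\bar\tau|^2\le2\,\mathrm{KL}(\mu'\|\mu)$. By affinity, the two conditional laws of $V_t$ are $P_{\bar\tau}$ and $P_{\bar\tau'}$. Thus
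$$I(U;V_t\mid V_{<t})\le\lambda\,\mathbb E|\bar\tau'-\bar\tau|^2\le2\lambda I(U;\tau\mid V_{<t})\le2\lambda I(U;\tau).$$
The last step uses the independence of $U$ and $V$ given $\tau$. Summing over $t$ proves the lemma. ∎

**Building blocks.** Fix a density $p_0\asymp\langle u\rangle^{-2d}$ that lies in every $H^t$ and is constant on $[-1,2]^d$. In this subsection, subscripts on $p$ index densities and do not denote shifts.

Let $r=\lceil\alpha\rceil+1$. Take a non-zero $\psi^\circ\in C_c^\infty((0,2^{-r})\times(0,1)^{d-1})$ with $|\psi^\circ|\le1$. Let $\Delta$ be the product of the operators $h\mapsto h-h(\cdot-2^{-l}e_1)$ for $l=1,\dots,r$, where $e_1$ is the first coordinate vector. Set $\psi=\Delta\psi^\circ$ and $\psi_i(u)=\psi(Nu-i)$.

The function $\psi$ consists of disjoint signed copies of $\psi^\circ$, so $F\circ\psi=\Delta(F\circ\psi^\circ)$ for every odd $F$. After rescaling, the Fourier multiplier of $\Delta$ is $\lesssim\min\{1,|\omega|/N\}^r\le N^{-\alpha}\langle\omega\rangle^\alpha$. Hence, for odd $F$ and any coefficient vector $c$,
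$$\Big\|\sum_ic_i\,F\circ\psi_i\Big\|_{-\alpha}^2\lesssim N^{-2\alpha-d}\,|c|^2\sup_{[-1,1]}F^2.\tag{7}$$
Also, $\int\psi=0$, and $\Gamma(v)=\int\psi(u)\psi(u-v)\,du$ vanishes for $|v|_\infty\ge1$.

**Case $D=0$.** For small $\delta$, take $p=p_0+\delta\psi$ and $f=\pm\delta n^{-1/2}\psi$. Then $g=\pm\delta^2n^{-1/2}\Gamma$ on $S$. At any point, the two suboptimalities sum to at least $\delta^2n^{-1/2}\Gamma(0)$. The two runs have divergence at most $2\delta^2$, even if $\tilde x_t$ is revealed. Pinsker's inequality gives expected suboptimality $\gtrsim n^{-1/2}$.

**Case $D>0$.** Now $D\le\min\{d,2\alpha,2(\alpha-\alpha_*)\}$. For a small constant $c_1$, let $N\ge2$ be the least integer with
$$n\le c_1N^{2a+D}/\log^2N.\tag{8}$$
Let $\mathcal I=\{0,\dots,N-1\}^d$ and $\mathcal I'=\{0,\dots,2N-1\}^d$. For $\sigma\in\{\pm1\}^{\mathcal I'}$ and $\tau\in[-1,1]^{\mathcal I}$, define
$$f_\sigma=\delta N^{-s}\sum_{i\in\mathcal I'}\sigma_i\psi_i,\qquad p_\tau=p_0+\delta N^{-\beta}\sum_{i\in\mathcal I}\tau_i\psi_i .$$
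Both sums have $H^t$ norm $\lesssim N^t$ for $t\ge0$, by disjointness of supports and interpolation. For small fixed $\delta$ and $L\ge L_0$, all these pairs are admissible and $|p_\tau-p_0|\le p_0/4$.

Let the $\tau_i$ be independent standard normals conditioned on $[-1,1]$. We use two kinds of prior for $\sigma$:

- Under prior $\varnothing$, $\sigma$ is uniform and independent of $\tau$.
- Under prior $j\in\mathcal I$, $\sigma_{i+j}=\operatorname{sign}\tau_i$ for $i\in\mathcal I$, and the other signs are independent and uniform.

The marginals of $\sigma$ and of $\tau$ are the same under all priors. Put $B_j=\{x\in S:|Nx-j|_\infty<1\}$.

Let $\varphi$ be the standard normal density, and define
$$\varphi_-(y)=\min_{|t|\le N^{-s}}\varphi(y-t),\qquad\Phi(y)=\max_{|t|\le1}|\varphi'(y-t)|.$$
Then $\int\Phi^2/\varphi_-\lesssim1$. Splitting $t\mapsto\varphi(y-\delta N^{-s}t)$ into even and odd parts gives
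$$\varphi(y-f_\sigma(u))-\varphi_-(y)=e(u,y)+\sum_i\sigma_iF_y(\psi_i(u)),\tag{9}$$
where $e$ does not depend on $\sigma$, $F_y$ is odd on $[-1,1]$, and $|e|,|F_y|\lesssim N^{-s}\Phi(y)$.

The interaction between the two perturbations, and its size, are
$$T_x(u,y)=(p_\tau-p_0)(u-x)\,[\varphi(y-f_\sigma(u))-\varphi_-(y)],\qquad \Xi(x)=\int\frac{\|T_x(\cdot,y)\|_{-\alpha}^2}{\varphi_-(y)}\,dy .$$
Since $|T_x|\lesssim N^{-a}\Phi(y)$ and $T_x$ vanishes for $u\notin[0,2]^d$, we always have $\Xi(x)\lesssim N^{-2a}$.

**Step 1: a hidden peak.** Call $(\sigma,\tau)$ *good* for $j$ if, with suitable constants,
$$g(j/N)-g(x)\gtrsim N^{-a}\quad\text{and}\quad\Xi(x)\lesssim N^{-2a-D}\log^2N\qquad\text{for all }x\in S\setminus B_j.\tag{10}$$
We show that this has probability $1-o(1)$ under prior $j$, uniformly in $j$.

Direct integration gives
$$g(x)=\delta^2N^{-a-d}\sum_{l\in\{0,\dots,N\}^d}\Gamma(Nx-l)\sum_{i\in\mathcal I}\tau_i\sigma_{i+l}.$$
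For $l=j$, the inner sum is $\sum_i|\tau_i|$, which is $\gtrsim N^d$ with probability $1-o(1)$. For $l\ne j$, the pairs $\{i+j,i+l\}$ are the edges of a forest. The signs $\sigma_{i+j}\sigma_{i+l}$ are therefore independent and uniform, given the magnitudes $|\tau_i|$. By Hoeffding's inequality, all these inner sums are $O(\sqrt{N^d\log N})$ with probability $1-o(1)$. This proves the first part of (10).

Now fix $x\notin B_j$. The support of $\psi_i(\cdot-x)$ meets that of $\psi_{i+l}$ only if $|Nx-l|_\infty<1$. This allows at most $2^d$ values of $l$, none equal to $j$. By (9), given the magnitudes $|\tau_i|$, the transform $\mathcal FT_x(\omega,y)$ in $u$ is a sum of at most $2^d+1$ Rademacher sums. Each has $N^d$ coefficients of size $\lesssim N^{-a-d}\Phi(y)$. Khintchine's inequality gives, for $b\ge1$,
$$\big(\mathbb E|\mathcal FT_x(\omega,y)|^{2b}\big)^{1/b}\lesssim b\,N^{-2a-d}\Phi(y)^2 .$$
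We also have $\int_{|\omega|\le N}\langle\omega\rangle^{-2\alpha}\lesssim N^{d-D}\log N$. By Minkowski's inequality, the contribution of $|\omega|\le N$ to $\Xi(x)$ has $L^b$ norm $\lesssim bN^{-2a-D}\log N$. The remaining frequencies contribute $\lesssim N^{-2a-2\alpha}$ deterministically, by Plancherel's identity.

Take $b=C\log N$. Markov's inequality and a union bound give the second part of (10) on an $N^{-d-1}$-net of $S\setminus B_j$, with probability $1-o(1)$. It extends to all of $S\setminus B_j$ because $\Xi^{1/2}$ is $CN^{1-a}$-Lipschitz.

**Step 2: removing adaptivity.** At target $x$, the true density of $(\tilde x,y)$ is $p_\tau(u-x)\varphi(y-f_\sigma(u))$. Subtracting $T_x$ gives the *surrogate* density
$$\mu_x(u,y)=p_0(u-x)\varphi(y-f_\sigma(u))+(p_\tau-p_0)(u-x)\varphi_-(y).$$
It integrates to one and is at least $\frac34p_0(u-x)\varphi_-(y)$. Applying Lemma 6 for each $y$, the resulting laws of $(z,y)$ satisfy
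$$\mathrm{KL}(\text{true}_x\,\|\,\text{surrogate}_x)\lesssim\Xi(x).\tag{11}$$

Let $\underline p(u)=\min_{x\in S}p_0(u-x)\gtrsim\langle u\rangle^{-2d}$. On the support of $f_\sigma$, it equals $p_0(u-x)$ for every $x\in S$. Therefore
$$\begin{aligned}\mu_x(u,y)={}&\underline p(u)\big[\varphi(y-f_\sigma(u))-\tfrac12\varphi_-(y)\big]+\big(p_\tau-\tfrac12p_0\big)(u-x)\,\varphi_-(y)\\&+\big(p_0(u-x)-\underline p(u)\big)\big[\varphi(y)-\tfrac12\varphi_-(y)\big].\end{aligned}$$
The three terms are non-negative, with masses independent of $(\sigma,\tau,x)$. The first does not involve $x$, the second involves $x$ only through a shift, and the third involves neither $\sigma$ nor $\tau$.

Let $U$ be $n$ draws of $(z,y)$ from the normalised first term passed through the sensor. Let $V$ be $n$ draws from $P_\tau=Q*(2p_\tau-p_0)$, independent of $U$ given $(\sigma,\tau)$. Any adaptive run in the surrogate model can be simulated from $(U,V)$ and independent randomness. If $p$ is known, $(U,\tau)$ is used instead.

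Compare the law of one draw in $U$ with its average over $\sigma$. Lemma 6, (7) and (9) give
$$I(U;\sigma)\lesssim nN^{-2s-2\alpha}.$$
Similarly, $\mathrm{KL}(P_\tau\|P_{\tau'})\le\lambda|\tau-\tau'|^2$ with $\lambda\lesssim N^{-2\beta-2\alpha-d}$, so $I(V;\tau)\lesssim nN^{-2\beta-2\alpha}$.

The law of $(U,V)$ under prior $\varnothing$ is the product of its marginals under prior $j$. The divergence of the surrogate run under $j$ from that under $\varnothing$ is thus at most $I(U;V)$. By data processing and Lemma 7,
$$I(U;V)\lesssim\min\Big\{nN^{-2s-2\alpha},\ nN^{-2\beta-2\alpha},\ \big(nN^{-a-2\alpha-d/2}\big)^2\Big\}.$$
The exponents $2s+2\alpha$, $2\beta+2\alpha$ and $a+2\alpha+d/2$ equal $2a+2(\alpha-t)$ for $t=\beta$, $s$ and $(\beta+\nu)/2$, respectively. The one with $t=\alpha_*$ is at least $2a+D$, so the divergence is $o(1)$ by (8).

If $p$ is known, the divergence is at most $I(U;\tau)\le I(U;\sigma)$. This is again $o(1)$, since then $\alpha_*=\beta$.

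**Step 3: returning to the true model.** Let $m_1=100\cdot2^dn/N^d$. Let $E_j$ be the event that at most $m_1$ targets lie in $B_j$ and $\hat x\notin B_j$. Each point lies in at most $2^d$ of the boxes. By averaging and Markov's inequality, for large $N$ some $E_j$ has probability at least $0.98$ in the surrogate model under prior $\varnothing$. By Step 2 and Pinsker's inequality, its probability under prior $j$ is at least $0.98-o(1)$.

Fix a good $(\sigma,\tau)$. Stop the run just before a query would take the number of targets in $B_j$ above $m_1$. The stopped run determines $E_j$. By the chain rule, (10) and (11), the divergence between the true and surrogate stopped runs is
$$\lesssim m_1N^{-2a}+nN^{-2a-D}\log^2N\lesssim c_1 .$$
For small $c_1$ and large $n$, Pinsker's inequality shows that, in the true model under prior $j$, the pair is good and $E_j$ occurs with probability at least $1/2$. By (10), the expected suboptimality is
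$$\gtrsim N^{-a}\gtrsim(n\log^2n)^{-\kappa}\ge n^{-\kappa}/\log n .$$

Finally, an algorithm without readings can be run with a sensor of arbitrarily large order. It is therefore subject to the bound with $D=d$. ∎

### A.4 Proof of Theorem 3

In this subsection, constants in $\lesssim$ depend only on $d$. Note that $M^2\preceq\Sigma\preceq\mathrm{Id}$ and $K=1/|M|$.

**Upper bound.** The parallelepipeds defining the cells have volume $1/K$ and diameter at most $\sqrt d$, so $K'\lesssim K$. We may assume $n\ge K'$, since otherwise $R_n\le2n$ suffices.

Averaging the exponential in $Y_t(x)$ over $\eta_t$ gives $p(\tilde x_t-x)/p(\tilde x_t-x_t)$. So $Y_t(x)$ has conditional mean $g(x)$.

Rescale the parallelepiped of the selected cell to $(0,1)^d$. There $|v|_\infty\le1$, so $Y_t-g$ has conditional fourth moment $\lesssim1$ in the Hilbert space $H^d((0,1)^d)$. The norm of this space dominates the supremum norm up to a constant.

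For each cell, index these martingale differences by selection number, and set them to zero for selections that never occur. Let $E_{\mathcal C}(m)$ be the supremum norm of the average of the first $m$. Burkholder's inequality in Hilbert space (see Pinelis, 1994) bounds the fourth moment of the largest of the first $m$ partial sums by $Cm^2$. Put $X_{\mathcal C}(m)=(E_{\mathcal C}(m)-b(m))_+$, which is at most $E_{\mathcal C}(m)^4/b(m)^3$. Then
$$\mathbb E\max_{m\le m'<2m}X_{\mathcal C}(m')\lesssim m^{-2}b(m)^{-3}\le\min\{m^{1/4}m_0^{-3/4},\ m^{-2}m_0^{3/2}\}.$$
Summing over dyadic $m$, and over all $m$, gives respectively
$$\mathbb E\sup_mX_{\mathcal C}(m)\lesssim m_0^{-1/2},\qquad\sum_m\mathbb EX_{\mathcal C}(m)\lesssim m_0^{1/2}.$$

Let $\mathcal C^*$ contain a maximiser of $g$. If round $t>K'$ selects a cell $\mathcal C$ with $m$ earlier selections, the selection rule gives
$$\max_Sg-g(x_t)\le2b(m)+X_{\mathcal C}(m)+\sup_{m'}X_{\mathcal C^*}(m').$$
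By concavity, the bonuses sum to $\lesssim m_0^{1/4}K'(n/K')^{1/4}+nm_0^{-1/2}\lesssim\sqrt{nK'}$. The other two terms contribute $\lesssim K'm_0^{1/2}+nm_0^{-1/2}\lesssim\sqrt{nK'}$ in expectation. The initial rounds cost at most $2K'$. This proves part 1.

**Lower bound.** Take a maximal $1/8$-separated set $u_1,\dots,u_J\in S$ in the norm $|M^{-1}\cdot|$. Comparing volumes gives $J\ge4K\ge4$.

Fix a real $G_0$ with $\mathcal FG_0\in C_c^\infty$, $G_0(0)=1$, and $G_0(v)\le1/2$ for $|v|\ge1/16$. By Fourier division, define $F_0$ and $f_j$ through
$$F_0*N(0,\mathrm{Id})=G_0,\qquad f_j*N(0,\Sigma)=G_0(M^{-1}(\cdot-u_j)).$$
These are band-limited Schwartz functions, so $\|f_j\|_k<\infty$. Put $\delta=c\sqrt{J/n}$. For large $n$, every $\delta f_j$ is admissible.

At target $x$, the law of $\tilde x$ given $z$ is $N(x+M\xi,\Sigma-M^2)$. Hence
$$\mathbb E[f_j(\tilde x)\mid z]=F_0(M^{-1}(x-u_j)+\xi)=:F_j .$$
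Separation of the $u_j$ and decay of $F_0$ give $\sum_{j=1}^JF_j^2\lesssim1$. The likelihood ratio of $(z,y)$ under $\delta f_j$ relative to $f=0$ is
$$\mathcal L_j=\mathbb E_{\tilde x\mid z}\,e^{\delta f_j(\tilde x)y-\delta^2f_j(\tilde x)^2/2}=1+\delta yF_j+O\big(\delta^2(1+y^2)e^{|y|}\big),$$
and $\mathcal L_j\ge e^{-|y|-1}$. The $O$-constant may depend on $\Sigma$ and $\Lambda$, but not on $n$ or $x$.

Under $f=0$, $y$ is standard normal and independent of $z$. Summed over $j$, the divergences of one observation under $f=0$ from those under $\delta f_j$ are at most
$$\sum_j\mathbb E_0\frac{(\mathcal L_j-1)^2}{\mathcal L_j}\le C_d\delta^2+O(\delta^4).$$
By the chain rule, the divergence between whole runs, averaged over $j$, is at most $C_dc^2+o(1)$.

The sets $\{x:|M^{-1}(x-u_j)|<1/16\}$ are disjoint. For small $c=c(d)$ and large $n$, Pinsker's inequality shows that, under $\delta f_j$ and on average over $j$, $\hat x$ lies in the $j$th set with probability at most $1/J+1/4\le1/2$. Outside that set, its suboptimality is at least $\delta/2$. Hence $R_n^*\ge n\delta/4\gtrsim\sqrt{nK}$ for large $n$. ∎
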